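\documentclass[11pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\KR}{\mathrm{KR}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title{A sharp computational threshold for bicausal optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much temporal dependence is compatible with computing quadratic bicausal optimal transport (OT) over long horizons. The marginals are path-dependent autoregressions with standard Gaussian noise in $\R^d$ and a $\rho$-Lipschitz regression map. If $d=1$ and $\rho\le 1/\sqrt2$, the Knothe--Rosenblatt coupling is optimal without any monotonicity assumption, and a number of simulator calls linear in the horizon suffices. In every other case, including arbitrarily small $\rho>0$ when $d\ge2$, approximation is NP-hard at a fixed accuracy and PSPACE-hard at inverse polynomial accuracy. Unconditionally, no algorithm then has query complexity polynomial in the horizon and the inverse accuracy. Scalar processes with strongly log-concave laws undergo the same transition at condition number $3+2\sqrt2$. Below the threshold, we also find the sharp convergence rate of bicausal OT under a concentrability constraint.
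\end{abstract}

\section{Introduction}

Bicausal optimal transport (OT) compares stochastic processes through couplings that respect the information available to each of them \cite{PP,BBLZ}. Its value obeys a dynamic programming (DP) recursion whose state is a pair of histories. Backward induction, adapted Sinkhorn iterations, and quantization \cite{EP,PW,BBBW} therefore operate on scenario trees, which in general grow exponentially with the horizon $T$.

Bayraktar and Han \cite{BH} proposed to avoid the tree by fitted value iteration (FVI). Their method draws from conditional simulators, solves small empirical OT problems, and regresses the results on the history. Its premise is that regular kernels give regular value functions, which can be learned. On Gaussian examples its running time is linear in $T$. The guarantees, however, assume approximate completeness and concentrability, and the networks shown to be approximately complete have size at least exponential in $T$. A policy gradient method with the same goal appears in \cite{Cao}. This leaves a basic question. For which regular, path-dependent marginals can \emph{any} method compute bicausal OT at a cost polynomial in the horizon?

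Theorem \ref{thm:main} answers this question for nonlinear autoregressions with Gaussian noise, in terms of the dimension $d$ and the Lipschitz constant $\rho$ of the regression map. For $d=1$, the problem is tractable exactly when $\rho\le1/\sqrt2$. For $d\ge2$, it is intractable for every $\rho>0$. In the tractable phase, Theorem \ref{thm:subopt} identifies the optimizer and gives a two-sided stability estimate whose constants do not depend on $T$. This yields a sorting algorithm that needs no function class (Theorem \ref{thm:alg}). It also yields the convergence rate under a concentrability constraint, which is left open in \cite[Section 3.1]{BH}, for marginals below the threshold (Corollary \ref{cor:conc}). In the other phase, Theorems \ref{thm:query} and \ref{thm:hard} give lower bounds for all algorithms. Proposition \ref{prop:poly} shows that, at a fixed accuracy, the obstacle is computation and not information.

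The Knothe--Rosenblatt coupling was known to be optimal under stochastic co-monotonicity \cite{Rus,BBLZ,BKR}. Gunasingam and Wong \cite{GW} solved the scalar Gaussian case, and \cite{AHP} the multivariate one. Our condition restricts the size of the dependence, but neither its sign nor its form. On the negative side, the closest work is by Ben Daniel \cite{BD}, who studies bicausal transport between Boolean programs that read fair bits. He establishes PSPACE-hardness through stochastic satisfiability, as well as a query lower bound. The sign game in Section \ref{sec:lower} is a variant of his distance, and we do not claim its hardness as new. Our contribution is to locate exactly where this game can be embedded in the quadratic problem between weakly dependent processes. For $d=1$ the embedding starts from a degeneracy seen in \cite[Example 6.3]{GW}. For $d\ge2$ it requires a multiscale construction.

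Sections \ref{sec:notation} and \ref{sec:bic} fix the setting. Section \ref{sec:main} states the threshold and the algorithm, and Sections \ref{sec:upper} and \ref{sec:lower} treat the two phases. All proofs, and the classical facts they use, are in the Appendix.

\subsection{Notation and preliminaries}\label{sec:notation}

A path is $x=(x_1,\dots,x_T)\in(\R^d)^T$, and $x_{<t}=(x_1,\dots,x_{t-1})$. We write $|\cdot|$ for the Euclidean norm, also on paths, and $\|\cdot\|$ for the operator norm. The standard normal law on $\R$ is $\gamma$, and $W_2$ is the quadratic Wasserstein distance. A \emph{fair sign} is uniform on $\{\pm1\}$. Positive constants $c,C$ may change from line to line and depend only on $d$ and $\rho$. A function $\varphi$ on $\R^2$ is \emph{supermodular} if its rectangle increments
\[
\varphi(z_2,z_2')-\varphi(z_2,z_1')-\varphi(z_1,z_2')+\varphi(z_1,z_1'),\qquad z_1\le z_2,\quad z_1'\le z_2',
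\]
are nonnegative.

\subsection{Bicausal optimal transport}\label{sec:bic}

Let $\mu,\nu$ be laws on $(\R^d)^T$ with finite second moments. A coupling $\pi$ of $X\sim\mu$ and $Y\sim\nu$ is bicausal if, given $(X_{<t},Y_{<t})$, the variables $X_t$ and $Y_t$ have laws $\mu(dx_t|X_{<t})$ and $\nu(dy_t|Y_{<t})$ for every $t$ \cite[Proposition 5.1]{BBLZ}. We study the squared adapted Wasserstein distance
\[
V=V(\mu,\nu):=\inf_{\pi\in\Pi_{bc}(\mu,\nu)}J(\pi),\qquad J(\pi):=\E_\pi|X-Y|^2 .
\]
An estimate $\hat V$ is \emph{$\varepsilon$-accurate} if $|\hat V-V|\le\varepsilon(T+V)$. A relative error of $\varepsilon$ suffices, and so does an error of $\varepsilon$ per period. Randomized algorithms must succeed with probability at least $2/3$.

A \emph{simulator call} specifies one marginal and a history, and returns a draw of the next state. This is the access used by FVI. A \emph{kernel query} returns the entire conditional law of the next state. Our algorithm uses simulator calls, while our query lower bound allows kernel queries.

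\section{The threshold}\label{sec:main}

\subsection{Motivation}

We consider two kinds of perturbations of white noise. Each class contains laws of all horizons, and we always use the continuous versions of their kernels.

\begin{definition}\label{def:class}
Let $\rho\in(0,1)$.
\begin{itemize}
\item[(1)] $\cA_d(\rho)$ consists of the laws of processes $X_t=P_t(X_{<t})+Z_t$, where the $Z_t$ are independent standard Gaussian vectors in $\R^d$ and the map $P=(P_1,\dots,P_T):(\R^d)^T\to(\R^d)^T$ is $\rho$-Lipschitz.
\item[(2)] $\cL(\rho)$ consists of the laws on $\R^T$ with density $e^{-U}$, where $U\in C^2$ and $\|\nabla^2U-I\|\le\rho$ everywhere. For this class, $d=1$.
\end{itemize}
Such a class is \emph{subcritical} if $d=1$ and $\rho\le1/\sqrt2$, and \emph{supercritical} otherwise.
\end{definition}

For example, $P$ is $\rho$-Lipschitz if $|P_t(x)-P_t(x')|\le\sum_ja_j|x_{t-j}-x'_{t-j}|$ with $a_j\ge0$ and $\sum_ja_j\le\rho$. Laws in $\cA_d(\rho)$ have the light tails and H\"older kernels assumed in \cite{BH}. After a dilation, $\cL(\rho)$ describes the smooth, strongly log-concave laws with condition number at most $(1+\rho)/(1-\rho)$. At $\rho=1/\sqrt2$, this number is $3+2\sqrt2$.

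\begin{theorem}\label{thm:main}
Let the marginals range over one of the classes in Definition \ref{def:class}.
\begin{itemize}
\item[(a)] If the class is subcritical, the Knothe--Rosenblatt coupling is optimal. For $\varepsilon\le1/10$, Algorithm \ref{algo} is $\varepsilon$-accurate with $O(T\varepsilon^{-3}\ln\ln(1/\varepsilon))$ simulator calls.
\item[(b)] If the class is supercritical, no $\varepsilon$-accurate algorithm uses $\mathrm{poly}(T,1/\varepsilon)$ kernel queries. Moreover, $\varepsilon$-accurate estimation is NP-hard for some fixed $\varepsilon>0$, and PSPACE-hard for $\varepsilon=T^{-\alpha}$ with any fixed $\alpha>0$.
\end{itemize}
\end{theorem}

Part (a) follows from Theorems \ref{thm:subopt} and \ref{thm:alg}, and part (b) from Theorems \ref{thm:query} and \ref{thm:hard}.

The constant has the following origin. Moving $x_t$ by one unit moves the future of $X$ by at most $\rho/\sqrt{1-\rho^2}$ in $L^2$. For $\rho\le1/\sqrt2$, the future can therefore never outweigh the present, which favors a monotone matching. Above this value the two effects can cancel. The coupling is then free to encode a decision, which later periods can reward or penalize. In the plane, the geometry of OT amplifies small effects, and decisions can be made almost free for any $\rho>0$.

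\subsection{Algorithm}

Let $d=1$, and let $Q^\mu_t(x_{<t},\cdot)$ be the increasing map that sends $\gamma$ to $\mu(dx_t|x_{<t})$. For any coupling, the equations
\begin{equation}\label{eq:innov}
X_t=Q_t^\mu(X_{<t},Z_t),\qquad Y_t=Q_t^\nu(Y_{<t},Z_t')
\end{equation}
define the \emph{innovations} $Z$ and $Z'$, each standard Gaussian in $\R^T$. The Knothe--Rosenblatt coupling $\pi^{\KR}$ is given by $Z=Z'$. A simulator does not reveal the maps $Q_t$, so Algorithm \ref{algo} matches ranks in small samples. Each step draws from a mini-batch OT plan \cite{Fatras}, with the same batches as in FVI. No value function is fitted.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\State {\bf Input:} Simulators for $\mu$ and $\nu$; batch size $B$; number of paths $N$.
\For{$i=1,\dots,N$ and $t=1,\dots,T$}
\State Draw $B$ points from $\mu(dx_t|X^i_{<t})$ and $B$ points from $\nu(dy_t|Y^i_{<t})$.
\State Sort both samples and draw a uniform rank in $\{1,\dots,B\}$.
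\State Let $X^i_t$ and $Y^i_t$ be the two points of this rank.
\EndFor
\State {\bf Output:} $\hat V=N^{-1}\sum_{i=1}^N|X^i-Y^i|^2$.
\end{algorithmic}
\caption{Forward rank matching}\label{algo}
\end{algorithm}

\section{Sample complexity in the subcritical case}\label{sec:upper}

\subsection{Value suboptimality and innovations}

We first bound the influence of one state on the entire future.

\begin{lemma}\label{lem:influence}
Let $\mu\in\cA_1(\rho)\cup\cL(\rho)$ with $\rho<1$, and fix $t$ and $x_{<t}$.
\begin{itemize}
\item[(1)] The map $Q^\mu_t(x_{<t},\cdot)$ is $C^1$, with derivative between $(1+\rho)^{-1/2}$ and $(1-\rho)^{-1/2}$.
\item[(2)] Let $X^a=(X^a_{t+1},\dots,X^a_T)$ be generated by \eqref{eq:innov} from the history $(x_{<t},a)$, with the same innovations for all $a$. Then
\[
\E|X^a-X^{a'}|^2\le\frac{\rho^2}{1-\rho^2}(a-a')^2 .
\]
\end{itemize}
\end{lemma}

As a consequence, the excess cost of any bicausal coupling is comparable to the mismatch of its innovations. Errors made in different periods add up and are not amplified.

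\begin{theorem}\label{thm:subopt}
Let $\mu,\nu\in\cA_1(\rho)\cup\cL(\rho)$ with $\rho\le1/\sqrt2$. For every $\pi\in\Pi_{bc}(\mu,\nu)$,
\begin{equation}\label{eq:two}
\frac{1-2\rho^2}{2}\,\E_\pi|Z-Z'|^2\le J(\pi)-J(\pi^{\KR})\le7\,\E_\pi|Z-Z'|^2 .
\end{equation}
In particular, $\pi^{\KR}$ is optimal, and it is the only optimizer when $\rho<1/\sqrt2$.
\end{theorem}

\subsection{Error bounds and concentrability}

\begin{theorem}\label{thm:alg}
Under the assumptions of Theorem \ref{thm:subopt}, each pair $(X^i,Y^i)$ in Algorithm \ref{algo} is an exact bicausal coupling of $\mu$ and $\nu$. For $B\ge3$ and an absolute constant $C$,
\[
0\le\E\hat V-V\le CT\,\frac{\ln\ln B}{B},\qquad\Var(\hat V)\le\frac{C(T+V)^2}{N}.
\]
\end{theorem}

The algorithm makes $2TBN$ calls. By Chebyshev's inequality, it is $\varepsilon$-accurate with $B$ of order $\varepsilon^{-1}\ln\ln(1/\varepsilon)$ and $N$ of order $\varepsilon^{-2}$.

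In \cite{BH}, FVI is compared with the best coupling whose concentrability coefficient is at most a given $\kappa\ge1$. For $\beta=\mu\otimes\nu$, this benchmark is
\[
V_\kappa:=\inf\Big\{J(\pi):\pi\in\Pi_{bc}(\mu,\nu),\ \int\Big(\frac{d\pi_{1:t}}{d\beta_{1:t}}\Big)^2d\beta_{1:t}\le\kappa\text{ for }t\le T-1\Big\},
\]
where the subscript denotes the law of the first $t$ periods.

\begin{corollary}\label{cor:conc}
Under the assumptions of Theorem \ref{thm:subopt}, for all $T\ge2$ and $\kappa\ge1$,
\[
\frac{1-2\rho^2}{2}\,(T-1)\,\kappa^{-2/(T-1)}\le V_\kappa-V\le C\,(T-1)\,\kappa^{-2/(T-1)},
\]
with an absolute constant $C$.
\end{corollary}

For $\rho<1/\sqrt2$, a bias of $\varepsilon T$ thus forces $\kappa\ge(c/\varepsilon)^{(T-1)/2}$. Concentrability with respect to $\mu\otimes\nu$ is exponentially costly even where the problem is easy.

\section{Lower bounds in the supercritical case}\label{sec:lower}

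Throughout this section, $\cC$ is a fixed supercritical class with parameter $\rho$.

\subsection{Switches}

A switch is a pair of processes, each displaying a sign, such that a coupling can make the signs agree or disagree at almost no cost.

\begin{definition}\label{def:switch}
Let $\tau,\ell\in(0,1)$. A \emph{$\tau$-switch with margin $\ell$} consists of laws $\mu^0,\nu^0$ with a common horizon $H$, Borel fair signs $\sigma(X),\sigma'(Y)$, and $1$-Lipschitz functions $u(X),v(Y)$ such that
\begin{itemize}
\item[(1)] $\mu^0(\sigma u\ge\ell)\ge1-\tau$ and $\nu^0(\sigma'v\ge\ell)\ge1-\tau$;
\item[(2)] for each $a\in\{\pm1\}$, some $\pi^a\in\Pi_{bc}(\mu^0,\nu^0)$ satisfies
\[
\pi^a(\sigma'=a\sigma)\ge1-\tau,\qquad J(\pi^a)\le V(\mu^0,\nu^0)+\tau\ell^2 .
\]
\end{itemize}
The switch is \emph{exact} if both couplings $\pi^a$ are optimal.
\end{definition}

The scale $\ell^2$ matters. It is the order of the reward that a Lipschitz regression map can attach to signs displayed with margin $\ell$.

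\begin{proposition}\label{prop:switch}
There is $\rho_0<\rho$ such that, for every $\tau\in(0,1)$, there is a $\tau$-switch whose laws belong to the class of the same type as $\cC$ with parameter $\rho_0$. It satisfies $V(\mu^0,\nu^0)\le CH$, and
\begin{itemize}
\item[(a)] if $d=1$, it is exact, $H\le C$, $\ell=\tau$, $u=x_1$, and $v=y_1$;
\item[(b)] if $d\ge2$, then $H\le C\tau^{-6}$ and $\ell\ge c\tau^7$.
\end{itemize}
\end{proposition}

Part (b) is the main construction. Later periods perturb the cost of a planar OT problem at many nested scales. The squared Lipschitz norm of the perturbation is inversely proportional to the number of scales, while the effects on the optimal map accumulate. Near the origin, and up to a coordinatewise change of variables, the optimal map becomes $\mathrm{diag}(1/A,A)$ with $A$ arbitrarily large. There, the first coordinate of $X$ can be correlated with the second coordinate of $Y$ at a price reduced by the factor $A$.

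\subsection{Embedding a sign game}

Consider $f,g:\{\pm1\}^n\to\{\pm1\}^m$. Suppose $f_e$ and $g_e$ depend only on the coordinates in a set $S_e$ with $|S_e|\le k$, and each index lies in at least one and at most $D$ of the sets $S_e$. A \emph{strategy} is a family of functions $a_i:\{\pm1\}^{i-1}\to\{\pm1\}$. With $\sigma$ uniform and $\sigma'_i=a_i(\sigma_{<i})\sigma_i$, define
\[
\Gamma(f,g):=\min_{a}\frac1m\,\E|f(\sigma)-g(\sigma')|^2 .
\]

\begin{lemma}\label{lem:embed}
Let $\omega\in(0,1)$ and $s=kD/\omega$. There are $\mu,\nu\in\cC$ with horizon $T_0=nH+m$ such that $V(\mu,\nu)\le CT_0$ and
\begin{equation}\label{eq:embed}
\big|V(\mu,\nu)-V_0-\Lambda m\,\Gamma(f,g)\big|\le\omega\Lambda m .
\end{equation}
The numbers $H,V_0,\Lambda$ do not depend on $f,g$, and
\[
H\le C,\ \ \Lambda\ge cD^{-2}s^{-4}\quad\text{if }d=1,\qquad\quad H\le Cs^6,\ \ \Lambda\ge cD^{-1}s^{-14}\quad\text{if }d\ge2 .
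\]
Each kernel query can be answered with at most one evaluation of $f$ or $g$.
\end{lemma}

\subsection{Query and computational complexity}

\begin{theorem}\label{thm:query}
Let $T\ge C$ and $\varepsilon\le c$. Any randomized algorithm that is $\varepsilon$-accurate for all pairs in $\cC$ with horizon $T$ makes, in the worst case, at least
\[
\exp\big(c\min\{T,\varepsilon^{-1/5}\}\big)\quad\text{if }d=1,\qquad\quad\exp\big(c\min\{T^{1/7},\varepsilon^{-1/21}\}\big)\quad\text{if }d\ge2
\]
kernel queries.
\end{theorem}

This covers FVI with any function class and sampling scheme that learn about the marginals only through queries. The difficulty remains when the model is known. In the next theorem, the input consists of formulas for each state in terms of its history and Gaussian noise. The formulas in our reductions have polynomial length and can be evaluated to any precision in polynomial time. Each reduction uses two estimates.

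\begin{theorem}\label{thm:hard}
There is $\varepsilon_0>0$ such that $\varepsilon_0$-accurate estimation of $V$ on $\cC$ is NP-hard. For every $\alpha>0$, $T^{-\alpha}$-accurate estimation is PSPACE-hard.
\end{theorem}

For autoregressions, the hardness at fixed accuracy cannot be explained by a lack of information.

\begin{proposition}\label{prop:poly}
For $\mu,\nu\in\cA_d(\rho)$ and $\varepsilon\in(0,1)$, an algorithm with unlimited computation obtains an $\varepsilon$-accurate estimate from $(dT+1)^{C/\varepsilon^2}$ kernel queries.
\end{proposition}

\section{Concluding remarks}

Lipschitz kernels and Gaussian noise do not by themselves make bicausal OT scalable. For scalar data, weak dependence does, up to an exact constant. For vector data, no bound on the Lipschitz constant suffices, so a polynomial guarantee for FVI or any other method must use further structure.

The lower bounds concern the worst case. The hard instances depend on the distant past, and their constants deteriorate rapidly as $\rho\to0$. We have not optimized the exponents in Theorem \ref{thm:query}. Our planar construction controls only first derivatives of the regression map. It therefore leaves open whether log-concave processes with $d\ge2$ have a tractable phase near condition number one.

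\appendix

\section{Proofs of results in Section \ref{sec:upper}}

\begin{proof}[Proof of Lemma \ref{lem:influence}]
Write $\Delta=X^a-X^{a'}$, and let $\mathbf X=(x_{<t},a,X^a)$ and $\mathbf X'=(x_{<t},a',X^{a'})$ be the full paths. For (2), it suffices to prove
\begin{equation}\label{eq:self}
\E|\Delta|^2\le\rho^2\big((a-a')^2+\E|\Delta|^2\big).
\end{equation}
If $\mu\in\cA_1(\rho)$, then $Q_t^\mu(x_{<t},z)=P_t(x_{<t})+z$, which gives (1). Also $\Delta_i=P_i(\mathbf X)-P_i(\mathbf X')$ for $i>t$, which gives \eqref{eq:self}.

Let $\mu\in\cL(\rho)$. The negative logarithm of the conditional density of $x_t$ has second derivative $\E[\partial_{tt}U|x_{\le t}]-\Var(\partial_tU|x_{\le t})\le1+\rho$. This derivative is at least $1-\rho$ by Lemma \ref{lem:aux}(1). Applying Lemma \ref{lem:aux}(2) in both directions proves the bounds in (1). The map is $C^1$ because both densities are positive and continuous.

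It follows that $X^{a'}=S(X^a)$ for a triangular bijection $S$. Each $S_i$ is $C^1$ in its last variable, and $\partial_iS_i$ is bounded above and away from zero. Put $\lambda_i=\partial_iS_i(X^a)$. The corresponding derivative of $S^{-1}$ at $X^{a'}$ is $1/\lambda_i$. We integrate by parts in the $i$th variable alone, first under the law of $X^a$ and then under that of $X^{a'}$:
\[
\E[\partial_iU(\mathbf X)\Delta_i]=\E[1-\lambda_i],\qquad-\E[\partial_iU(\mathbf X')\Delta_i]=\E[1-1/\lambda_i].
\]
No off-diagonal derivative of $S$ is needed. Both factors on each left-hand side are square integrable. The boundary terms vanish because $\Delta_i$ grows linearly in the variable of integration and the densities have Gaussian tails. Adding the identities and summing over $i>t$ gives
\[
\E\langle\nabla_{>t}U(\mathbf X)-\nabla_{>t}U(\mathbf X'),\Delta\rangle=\sum_{i>t}\E[2-\lambda_i-1/\lambda_i]\le0 .
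\]
Since $x-\nabla U(x)$ is $\rho$-Lipschitz, we obtain $\E|\Delta|^2\le\rho\,\E[|\Delta|\,|\mathbf X-\mathbf X'|]$. The Cauchy--Schwarz inequality yields \eqref{eq:self}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:subopt}]
Let $R_t(x_{\le t},y_{\le t})$ be the expectation of $|X-Y|^2$ when the given histories are continued with common innovations. Then $R_0=J(\pi^{\KR})$ and $R_T=|x-y|^2$. Each $R_t$ is integrable under any coupling, since
\[
R_t\le2\E_\mu[|X|^2|x_{\le t}]+2\E_\nu[|Y|^2|y_{\le t}].
\]

Fix $t$, $x_{<t}$, and $y_{<t}$. Put $a(z)=Q_t^\mu(x_{<t},z)$, $b(z')=Q_t^\nu(y_{<t},z')$, and
\[
K(z,z'):=a(z)b(z')+\E\langle X^{a(z)},Y^{b(z')}\rangle ,
\]
where the two continuations share their innovations. As a function of $(z,z')$, $R_t$ equals $-2K$ plus a function of $z$ and a function of $z'$. By Lemma \ref{lem:influence}, $K$ is continuous with at most quadratic growth. Its increment over a rectangle is
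\[
(a_2-a_1)(b_2-b_1)+\E\langle X^{a_2}-X^{a_1},Y^{b_2}-Y^{b_1}\rangle,
\]
where $a_j=a(z_j)$ and $b_j=b(z_j')$. By Lemma \ref{lem:influence}(2), the second term has absolute value at most $\rho^2/(1-\rho^2)\le1$ times the first. By Lemma \ref{lem:influence}(1), the increment divided by the area of the rectangle lies between
\[
c_-:=\frac{1-2\rho^2}{(1-\rho^2)(1+\rho)}\ge\frac{1-2\rho^2}2\quad\text{and}\quad c_+:=\frac1{(1-\rho^2)(1-\rho)}\le7 .
\]
Thus $K-c_-zz'$ and $c_+zz'-K$ are supermodular.

Let $\E_{t-1}$ denote expectation under $\pi$ given both histories. By bicausality, $Z_t$ and $Z'_t$ are each conditionally standard normal. Since $R_{t-1}$ is the mean of $R_t$ when $Z_t=Z_t'$,
\[
\E_{t-1}R_t-R_{t-1}=2\,\E_{t-1}[K(Z_t,Z_t)-K(Z_t,Z_t')].
\]
Apply Lemma \ref{lem:aux}(3) to the two supermodular functions, and note that $2\E_{t-1}[Z_t^2-Z_tZ_t']=\E_{t-1}(Z_t-Z_t')^2$. We get
\[
c_-\E_{t-1}(Z_t-Z_t')^2\le\E_{t-1}R_t-R_{t-1}\le c_+\E_{t-1}(Z_t-Z_t')^2 .
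\]
Taking expectations and summing over $t$ proves \eqref{eq:two}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
A uniformly chosen member of an i.i.d.\ sample has the sampled law, so the coupling is bicausal. The maps $Q_t$ are increasing. Hence, given the past, $Z_t$ and $Z_t'$ are order statistics of a common uniform rank in two independent samples from $\gamma$. If $\hat\gamma_B$ and $\hat\gamma_B'$ are the empirical measures of these samples, Lemma \ref{lem:aux}(4) gives
\[
\E(Z_t-Z_t')^2=\E W_2^2(\hat\gamma_B,\hat\gamma_B')\le4\E W_2^2(\hat\gamma_B,\gamma)\le C\frac{\ln\ln B}B .
\]
The bias bound follows from \eqref{eq:two}.

Each marginal is the image of a standard Gaussian under a $(1-\rho)^{-1}$-Lipschitz map. For $\cA_1(\rho)$ the map is $(\mathrm{id}-P)^{-1}$, and for $\cL(\rho)$ we use Lemma \ref{lem:aux}(2). Gaussian concentration gives $\E(X_t-\E X_t)^4\le C$. Thus $\E|X-\E X|^4\le CT^2$, and likewise for $Y$. Since $|\E X-\E Y|^2\le V$, we conclude that $\E|X-Y|^4\le C(T+V)^2$. The $N$ pairs are independent, which proves the variance bound.
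\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:conc}]
Put $n=T-1$. The innovation maps are adapted bijections with adapted inverses. They preserve bicausality and the constraint, and they send $\beta$ to a product of standard Gaussians.

Let $\pi$ be feasible. By Jensen's inequality, the mutual information of $Z_{\le n}$ and $Z'_{\le n}$ is at most $\ln\kappa$. Write $\mathsf h$ for differential entropy. Conditioning reduces entropy, and Gaussians maximize it at a given second moment. Hence
\[
\ln\kappa\ge\mathsf h(Z_{\le n})-\mathsf h(Z_{\le n}-Z'_{\le n})\ge\frac n2\ln\frac n{\E|Z_{\le n}-Z'_{\le n}|^2}.
\]
The lower bound now follows from \eqref{eq:two}.

For the upper bound we quantize, as in the static argument of \cite{EN}. Let $j=\lfloor\kappa^{1/n}\rfloor\ge\kappa^{1/n}/2$ and take the partition from Lemma \ref{lem:aux}(5). Independently for each $t\le n$, choose a cell according to $\gamma$, and draw $Z_t,Z_t'$ independently from $\gamma$ conditioned on that cell. The density of this pair with respect to $\gamma\otimes\gamma$ has second moment $j$, and $\E(Z_t-Z_t')^2\le Cj^{-2}$. Set $Z_T=Z_T'$. The coupling is feasible because $j^n\le\kappa$, and \eqref{eq:two} completes the proof.
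\end{proof}

\section{Proofs of results in Section \ref{sec:lower}}

We use the following consequence of the definition of bicausality. Suppose both processes are concatenations of independent blocks with matching lengths. Then a coupling is bicausal exactly when each pair of blocks is bicausally coupled given the earlier ones. In particular, $V$ is additive over blocks. The classes in Definition \ref{def:class} are closed under such concatenation, and they contain white noise.

\begin{proof}[Proof of Proposition \ref{prop:switch}(a)]
Let $X_1$ and $Y_1$ be standard normal. For $\cL(\rho)$, take $H=2$ and
\[
X_2=X_1+\sqrt2Z_2,\qquad Y_2=-Y_1+\sqrt2Z_2' .
\]
Up to a constant, the potentials are $x_1^2/2+(x_2\mp x_1)^2/4$. Their Hessians differ from $I$ by $\frac12\big(\begin{smallmatrix}1&\mp1\\\mp1&-1\end{smallmatrix}\big)$, which has norm $\rho_0:=1/\sqrt2<\rho$.

For $\cA_1(\rho)$, let $\rho_0>0$ solve $\sum_{j=1}^{H-1}\rho_0^{2j}=1$. This root decreases to $1/\sqrt2$ as $H\to\infty$, so we can fix $H$ with $\rho_0<\rho$. Set $X_t=\rho_0X_{t-1}+Z_t$ for $t\ge2$. Define $Y$ in the same way, except that $Y_2=-\rho_0Y_1+Z_2'$. Under any bicausal coupling, $\E[X_t-Y_t|X_1,Y_1]=\rho_0^{t-1}(X_1+Y_1)$ for $t\ge2$.

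In both cases, Jensen's inequality gives
\[
J(\pi)\ge\E(X_1-Y_1)^2+\E(X_1+Y_1)^2=4,
\]
with equality whenever the noise after time one is shared. Take $\sigma=\sgn X_1$ and $\sigma'=\sgn Y_1$. Let $\pi^a$ set $Y_1=aX_1$ and share the later noise. Finally, $\gamma([-\tau,\tau])\le\tau$ gives the margin.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:switch}(b)]
The switch consists of $M$ independent copies of a short pair of processes, called a trial. A rational $r_0\in(0,1)$ and an integer $L$ will depend only on $\rho$. The integers $A\ge2$ and $M$ will also depend on $\tau$.

\smallskip\noindent\emph{Step 1: the trial.}
Let $\theta$ be the odd function with $\theta'(z)=\max\{e^{-z^2/2},e^{-r_0^2/2}\}$, so that $1-r_0^2/2\le\theta'\le1$. The image $\bar\gamma$ of $\gamma$ under $\theta$ has density at most $(2\pi)^{-1/2}$, with equality on $[-r_0/4,r_0/4]$. For $\xi,\eta\in\R^2$, write $\bar\xi=(\theta(\xi_1),\theta(\xi_2))$, and similarly $\bar\eta$.

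Fix an odd, piecewise polynomial $C^2$ function $h$ that vanishes outside $(-1,1)$ and satisfies $|h'|\le1$ and $h(p)=p$ for $|p|\le1/4$. Put
\[
\bar h(p)=\int_0^ph,\qquad r_j=4^{-j}r_0\quad(1\le j\le L),\qquad\vartheta=\frac{1-1/A}L .
\]
Define $\Phi,\Psi:\R^2\to\R^{4+2L}$ by
\begin{align*}
\Phi(\xi)&=\Big(\frac{\bar\xi-\xi}{r_0},\ r_0\xi,\ \big(\sqrt\vartheta\,r_jh'(\bar\xi_1/r_j),\ \sqrt\vartheta\,r_j\bar h(\bar\xi_1/r_j)\big)_{j=1}^L\Big),\\
\Psi(\eta)&=\Big(r_0\bar\eta,\ \frac{\bar\eta-\eta}{r_0},\ \big(\sqrt\vartheta\,r_j\bar h(\bar\eta_2/r_j),\ \sqrt\vartheta\,r_jh'(\bar\eta_2/r_j)\big)_{j=1}^L\Big).
\end{align*}
For each $p$, at most one of the numbers $h''(p/r_j)$ is nonzero, and
\[
\sum_jh(p/r_j)^2\le\sum_{j:\,r_j>|p|}p^2/r_j^2\le2 .
\]
Hence the squared Lipschitz constants of $\Phi$ and $\Psi$ are at most $\frac54r_0^2+(\sup|h''|^2+2)/L$. We fix $r_0$ and $L$ so that this is at most $\rho_0^2$, where $\rho_0:=\rho/2$. This choice does not depend on $A$.

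A trial has $5+2L$ periods. The first state of $X$ is standard Gaussian, and $\xi$ denotes its first two coordinates. In the remaining periods, the conditional mean of the first coordinate runs through the entries of $\Phi(\xi)$. All other conditional means are zero. Define $Y$ in the same way from $\eta$ and $\Psi$. Both laws lie in $\cA_d(\rho_0)$. As $\Phi(0)$ and $\Psi(0)$ are bounded uniformly in $A$, the value of a trial is at most $C$.

By Jensen's inequality, a bicausal coupling of a trial costs at least $\E|\xi-\eta|^2+\E|\Phi(\xi)-\Psi(\eta)|^2$. Equality holds if all other noise is shared, which we arrange from now on. The cost is then a constant minus $2\E\,\mathsf c(\bar\xi,\bar\eta)$, where
\begin{align*}
\mathsf c(\bar\xi,\bar\eta)&:=\langle\xi,\eta\rangle+\langle\Phi(\xi),\Psi(\eta)\rangle=\langle\bar\xi,\bar\eta\rangle+K(\bar\xi_1,\bar\eta_2),\\
K(p,q)&:=\vartheta\sum_jr_j^2\big[h'(p/r_j)\bar h(q/r_j)+\bar h(p/r_j)h'(q/r_j)\big].
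\end{align*}

\smallskip\noindent\emph{Step 2: an optimal coupling of a trial.}
Define
\[
w(p,q)=\frac{q^2}2-\vartheta\sum_jr_j^2h'(p/r_j)\bar h(q/r_j),\qquad\lambda(p,q)=\partial_2^2w(p,q)=1-\vartheta\sum_jh'(p/r_j)h'(q/r_j).
\]
The function $\lambda$ is symmetric, and $\lambda\ge1/A$. The map $(p,q)\mapsto(p,\partial_2w(p,q))$ is thus a diffeomorphism with Jacobian $\lambda$. It is the identity outside $[-r_1,r_1]^2$, and $\bar\gamma\otimes\bar\gamma$ has constant density on this square. It therefore sends the measure $\lambda\cdot(\bar\gamma\otimes\bar\gamma)$ to $\bar\gamma\otimes\bar\gamma$. Draw $(p,q)$ from the former measure and set
\begin{equation}\label{eq:opt}
\bar\xi=(p,\partial_2w(p,q)),\qquad\bar\eta=(\partial_2w(q,p),q).
\end{equation}
By symmetry, both marginals are correct.

Since $K(p,q)=(p^2+q^2)/2-w(p,q)-w(q,p)$, we have for all $\bar\xi,\bar\eta$ that
\[
\mathsf c(\bar\xi,\bar\eta)=\tfrac12(\bar\xi_1^2+\bar\eta_2^2)+\big[\bar\xi_2\bar\eta_2-w(\bar\xi_1,\bar\eta_2)\big]+\big[\bar\eta_1\bar\xi_1-w(\bar\eta_2,\bar\xi_1)\big].
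\]
The first bracket is at most $\max_z[\bar\xi_2z-w(\bar\xi_1,z)]$, a function of $\bar\xi$ alone. The second is at most $\max_z[\bar\eta_1z-w(\bar\eta_2,z)]$, a function of $\bar\eta$ alone. Both maxima have quadratic growth. As $w$ is convex in its second argument, both are attained under \eqref{eq:opt}. Hence \eqref{eq:opt} is optimal.

\smallskip\noindent\emph{Step 3: two nearly optimal couplings.}
Put $r=r_L/4$, $\ell_0=r/A$, and $\Omega=[-r,r]^2$. On $\Omega$ we have $\lambda=1/A$, and \eqref{eq:opt} reads
\[
\bar\xi=(p,q/A),\qquad\bar\eta=(p/A,q).
\]
Call the trial \emph{active} for $X$ if $\bar\xi\in[-r,r]\times[-\ell_0,\ell_0]$, and for $Y$ if $\bar\eta\in[-\ell_0,\ell_0]\times[-r,r]$. Under \eqref{eq:opt}, both events coincide with $(p,q)\in\Omega$, which has probability $\mathsf p=2r^2/(\pi A)$.

Divide $[-r,r]$ into $A$ intervals of length $2\ell_0$. Let $\varsigma$ equal $-1$ on their left halves and $1$ on their right halves. This division splits $\Omega$ into $A^2$ squares. Given $a\in\{\pm1\}$, let $(\tilde p,\tilde q)$ be the image of $(p,q)\in\Omega$ under the reflection $(z_1,z_2)\mapsto a(z_2,z_1)$, in coordinates centered at its square. On $\Omega$, modify \eqref{eq:opt} by taking $\bar\eta=(\tilde p/A,\tilde q)$.

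The reflection preserves the uniform law on $\Omega$, so the marginals and the activity events are unchanged. On an active trial, $\varsigma(\bar\eta_2)=a\,\varsigma(\bar\xi_1)$ almost surely. On $\Omega$, the function $K$ is a sum of a function of $p$ and a function of $q$, so its expectation is also unchanged. The cost of the trial therefore increases by
\begin{equation}\label{eq:price}
\frac2A\E\big[\mathbf 1_\Omega(p^2+q^2-p\tilde p-q\tilde q)\big]=\frac1A\E\big[\mathbf 1_\Omega|(p,q)-(\tilde p,\tilde q)|^2\big]\le\frac{8\,\mathsf p\,\ell_0^2}A .
\end{equation}

\smallskip\noindent\emph{Step 4: the switch.}
Choose
\[
A=\lceil8\cdot36^2\tau^{-5}\rceil,\qquad M=\Big\lceil\frac{2A}{r^2\tau}\Big\rceil,\qquad\ell=\frac{\tau^2\ell_0}{36}.
\]
Then $H=(5+2L)M\le C\tau^{-6}$, $\ell\ge c\tau^7$, and $V(\mu^0,\nu^0)\le CM$. Since $M\mathsf p\ge1/\tau$, the probability that no trial is active is at most $e^{-1/\tau}\le\tau/2$.

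Let $\sigma$ be $\varsigma(\bar\xi_1)$ at the first trial active for $X$. If there is none, let $\sigma$ be the sign of $\xi_1$ in the first trial. Negating all the vectors $\xi$ negates $\sigma$ almost surely, so $\sigma$ is fair. Let $E$ be the union of the boundaries of the $2A$ rectangles $[i\ell_0,(i+1)\ell_0]\times[-\ell_0,\ell_0]$, $-A\le i<A$. Let $\mathsf d$ be the minimum of $\dist(\bar\xi,E)$ over the $M$ trials. Set $u=\sigma\mathsf d$ if some trial is active, and $u=0$ otherwise.

The function $\mathsf d$ is $1$-Lipschitz, and $u/\mathsf d\in\{-1,0,1\}$ is locally constant where $\mathsf d>0$. By splitting a segment at a zero of $\mathsf d$, if it has one, we see that $u$ is $1$-Lipschitz. The $\ell$-neighborhood of each rectangle boundary has area at most $16\ell_0\ell$. Thus $\mathsf d<\ell$ has probability at most
\[
M\cdot2A\cdot\frac{16\ell_0\ell}{2\pi}\le6Mr\ell\le\frac{18\ell}{\ell_0\tau}=\frac\tau2 .
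\]
Define $\sigma'$ and $v$ in the same way from the vectors $\bar\eta$, with the two coordinates interchanged. This proves condition (1) of Definition \ref{def:switch}.

Let $\pi^a$ use the modified coupling up to and including the first active trial, and \eqref{eq:opt} afterwards. It is bicausal, and $\sigma'=a\sigma$ whenever some trial is active. The expected number of modified trials is at most $1/\mathsf p$. By \eqref{eq:price}, the excess cost is at most $8\ell_0^2/A\le\tau\ell^2$. This proves condition (2).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:embed}]
Take the switch of Proposition \ref{prop:switch} with $\tau=c_1/s$, where the small constant $c_1$ is fixed at the end. The first $nH$ periods consist of $n$ independent copies of it. Write $\sigma_i,\sigma_i',u_i,v_i$ for the variables of the $i$th copy, and put $V_0=nV(\mu^0,\nu^0)$.

\smallskip\noindent\emph{Step 1: the last $m$ periods.}
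Let $b(z)=\exp(1-1/(1-z^2))$ for $|z|<1$ and $b(z)=0$ otherwise. For $z\in\R^n$, define
\[
\hat F_e(z)=f_e(\sgn z)\,b\Big(2\sum_{i\in S_e}b(z_i)\Big).
\]
This function vanishes near each hyperplane $z_i=0$ with $i\in S_e$, so it is smooth. Since $b\ge0$ has bounded second derivative, $(b')^2\le Cb$. Hence $\sum_{i\in S_e}b'(z_i)^2\le C$ on the support of $\hat F_e$. The Hessian of $\hat F_e$ is a rank-one matrix plus a diagonal matrix, and we get
\begin{equation}\label{eq:F}
|\hat F_e|\le1,\qquad|\nabla\hat F_e|+\|\nabla^2\hat F_e\|\le C,
\end{equation}
uniformly in $k$. Put $F_e=\hat F_e(u_1/\ell,\dots,u_n/\ell)$. Then $F_e=f_e(\sigma)$ whenever $\sigma_iu_i\ge\ell$ for all $i\in S_e$. This condition fails with probability at most $k\tau$. Define $G_e$ similarly from $g$ and $v$.

Let $\phi\equiv1$ for autoregressions and $\phi=b$ for $\cL(\rho)$. With a small constant $c_2$, set $\delta=c_2\ell^2/D$ if $d=1$ and $\delta=c_2\ell/\sqrt D$ if $d\ge2$. In period $nH+e$, the first coordinate of $X$ is
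\[
\zeta_e+\delta F_e\,\phi(\zeta_e),
\]
where $\zeta_e$ is a fresh standard normal variable. Any other coordinates are white noise. Define $Y$ with $G_e$ in place of $F_e$. A kernel of $\mu$ involves $f$ only through the value $f(\sgn u_1,\dots,\sgn u_n)$, and similarly for $\nu$. This proves the last claim of the lemma.

\smallskip\noindent\emph{Step 2: membership in $\cC$.}
Each index lies in at most $D$ sets $S_e$. By \eqref{eq:F}, the regression map of an autoregression therefore has squared Lipschitz constant at most $\rho_0^2+C\delta^2D\ell^{-2}$. This is at most $\rho^2$ for small $c_2$.

For $\cL(\rho)$, write the density of $\zeta+yb(\zeta)$ as $(2\pi)^{-1/2}e^{-z^2/2-\psi(y,z)}$. For $|y|\le1/(2\sup|b'|)$, the function $\psi$ is smooth and vanishes when $|z|\ge1$ or $y=0$. Its first two derivatives are thus bounded, and $|\partial_z^2\psi|\le C|y|$. The potential of $\mu$ is that of the switches followed by white noise, plus
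\[
\sum_e\psi(\delta F_e,x_{nH+e}).
\]
Here each $u_i$ is a coordinate of the path. By \eqref{eq:F}, the Hessian of the $e$th summand has norm at most $C\delta\ell^{-2}$. It involves only $x_{nH+e}$ and the coordinates $u_i$ with $i\in S_e$. Hence $\|\nabla^2U-I\|\le\rho_0+C\delta D\ell^{-2}\le\rho$ for small $c_2$. The same arguments apply to $\nu$.

\smallskip\noindent\emph{Step 3: the value.}
The maps $\zeta\mapsto\zeta+\delta F_e\phi(\zeta)$ are increasing, and the last $m$ kernels depend only on the switches. It is therefore optimal to share the noise in these periods. With $\Lambda=\delta^2\int\phi^2d\gamma$, we obtain
\begin{equation}\label{eq:reduced}
V(\mu,\nu)=\inf_\pi\big\{J(\pi)+\Lambda\,\E_\pi|F-G|^2\big\},
\end{equation}
where $\pi$ ranges over bicausal couplings of the first $nH$ periods. In particular, $V(\mu,\nu)\le V_0+4\Lambda m\le CT_0$.

For any such $\pi$, we have $J(\pi)\ge V_0$. Given the earlier copies, $\sigma_i$ and $\sigma'_i$ are fair signs. Their joint law is thus a mixture of the two laws with $\sigma_i'=\pm\sigma_i$. It follows that the optimal continuation value of the sign game, evaluated at $(\sigma_{\le i},\sigma'_{\le i})$, is a submartingale. Hence $\E_\pi|f(\sigma)-g(\sigma')|^2\ge m\Gamma$. Each squared difference lies in $[0,4]$, so Step 1 gives
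\[
V(\mu,\nu)\ge V_0+\Lambda m(\Gamma-8k\tau).
\]

Conversely, take an optimal strategy, and couple the $i$th copy by $\pi^{a}$ with $a=a_i(\sigma_{<i})$. Put $\tilde\sigma_i=a_i(\sigma_{<i})\sigma_i$. Then $\sigma_i'\ne\tilde\sigma_i$ with probability at most $\tau$. Thus $(F_e,G_e)=(f_e(\sigma),g_e(\tilde\sigma))$ with probability at least $1-3k\tau$, and \eqref{eq:reduced} gives
\[
V(\mu,\nu)\le V_0+n\tau\ell^2+\Lambda m(\Gamma+12k\tau).
\]
For $d=1$, the switch is exact and the term $n\tau\ell^2$ is absent. For $d\ge2$, this term is at most $c_2^{-2}kD\tau\Lambda m$, because $n\le km$. A small $c_1$ now yields \eqref{eq:embed}. The bounds on $H$ and $\Lambda$ follow from Proposition \ref{prop:switch}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:query}]
We combine a hidden shift argument, as in \cite{Simon}, with a count of tree automorphisms of the kind used in \cite{Vershik}. Take $n\ge4$, $m=D=8$, and $k=n$. Let $f$ be a uniformly random function. Under hypothesis $\mathsf H_0$, set $g(\sigma)=f(a_1\sigma_1,\dots,a_n\sigma_n)$ for an independent uniform $a\in\{\pm1\}^n$. Then $\Gamma=0$. Under $\mathsf H_1$, let $g$ be an independent uniformly random function.

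Every strategy induces a bijection $\sigma\mapsto\sigma'$. Under $\mathsf H_1$, its cost is four times the average of $8\cdot2^n$ independent fair bits. By Hoeffding's inequality, this is below $1$ with probability at most $e^{-2^n}$. There are $2^{2^n-1}$ strategies, so $\Gamma\ge1$ with probability at least $1-(2/e)^{2^n}>0.99$.

Consider a deterministic algorithm with at most $q$ evaluations, and fix one of its transcripts. At most $q^2/4$ vectors $a$ map a point queried in $g$ to a point queried in $f$. Given any other $a$, the transcript has the same probability under both hypotheses. The total variation distance between the transcript laws is therefore at most $q^22^{-n-2}$. By conditioning on the random seed, this also holds for randomized algorithms. An algorithm that separates $\Gamma=0$ from $\Gamma\ge1$ with probability $2/3$ makes this distance at least $1/3-0.01>1/4$. Hence $q\ge2^{n/2}$.

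Apply Lemma \ref{lem:embed} with $\omega=1/4$. The cases $\Gamma=0$ and $\Gamma\ge1$ give values separated by a known interval of length $4\Lambda$. If $T\ge T_0$, concatenate $\lfloor T/T_0\rfloor$ independent copies of the pair, all built from the same $f,g$, and pad with white noise. Now $V\le CT$ and the gap is at least $2\Lambda T/T_0$. An $\varepsilon$-accurate estimate separates the two cases if $\varepsilon\le c\Lambda/T_0$, and so it needs $2^{n/2}$ kernel queries.

For $d=1$, we have $T_0\le Cn$ and $\Lambda/T_0\ge cn^{-5}$. For $d\ge2$, we have $T_0\le Cn^7$ and $\Lambda/T_0\ge cn^{-21}$. The largest $n$ allowed by these bounds gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Consider a 3-CNF formula in ordered variables $z_1,\dots,z_n\in\{\pm1\}$, each occurring in some clause. Every variable is either a fair sign or a decision that may depend on earlier variables. As in \cite[Proposition 4.1]{BD}, represent a random variable by $\sigma_i$ and a decision by $\sigma_i\sigma_i'=a_i$. The signs $\sigma_i$ at decision times only supply private randomness, which does not change the optimal value.

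A clause with literals $l_1,l_2,l_3\in\{\pm1\}$ has violation indicator
\[
\prod_{j=1}^3\frac{1-l_j}2=\frac18\sum_{S\subseteq\{1,2,3\}}\prod_{j\in S}(-l_j).
\]
Each summand has the form $-f_e(\sigma)g_e(\sigma')$, where $f_e,g_e$ are signed monomials in the variables of the clause. We obtain a sign game with $k=3$ and $m$ equal to eight times the number of clauses. Its value is $\Gamma=2+2\varrho$, where $\varrho$ is the smallest expected fraction of violated clauses.

The construction in Lemma \ref{lem:embed} is explicit and has polynomial size when $s$ is polynomial. The number $\Lambda$ can be computed to any precision. The number $V_0$ is the value of the same construction with $\delta=0$, so one additional estimate determines it to the required accuracy.

For NP-hardness, take the formulas of Lemma \ref{lem:cs}(1), with all variables being decisions. Then $D=40$, and either $\Gamma=2$ or $\Gamma\ge2+2\varepsilon_1$. Choose $\omega=\varepsilon_1/2$, so that $\Lambda\ge c$ and $T_0\le Cm$. By \eqref{eq:embed}, the two cases for $V-V_0$ are separated by $\varepsilon_1\Lambda m\ge cT_0$. Since $V\le CT_0$, a fixed accuracy distinguishes them.

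For PSPACE-hardness, take the circuit of Lemma \ref{lem:cs}(2). Append one decision variable for each gate, clauses expressing that the gates are correct, and one clause requiring acceptance. If the circuit accepts, all clauses can be satisfied. If it rejects, the smallest number of violated clauses is exactly one. Thus the optimal expected number of violations is at most $1/3$ or at least $2/3$, and the two cases for $\Gamma$ are separated by $16/(3m)$. With $\omega=1/m$, the cases for $V-V_0$ are separated by at least $3\Lambda$. Both $T_0$ and $1/\Lambda$ are polynomial in the input length. Concatenate enough independent copies that the total horizon satisfies $T^{-\alpha}\le c\Lambda/T_0$. Polynomially many copies suffice, and $T^{-\alpha}$-accurate estimates then decide the instance.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:poly}]
The map $G=(\mathrm{id}-P)^{-1}$ from noise to paths is $(1-\rho)^{-1}$-Lipschitz and can be evaluated with $T$ kernel queries. Let $G'$ be the corresponding map for $\nu$. Both maps and their inverses are adapted. Hence
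\[
V=\mathsf v(G,G'):=\inf\E|G(Z)-G'(Z')|^2,
\]
where the infimum is over bicausal couplings of two white noises. The functional $\mathsf v$ is defined for all square-integrable maps. By the triangle inequality, $\sqrt{\mathsf v}$ is $1$-Lipschitz in each argument for the Gaussian $L^2$ norm.

Expand $G-G(0)$ in orthonormal Hermite polynomials $\mathrm{He}_\iota$. The terms of degree above $j$ have total squared norm at most $j^{-1}\sum_i\E|\partial_iG|^2\le CT/j$. There are at most $(dT+1)^j$ other terms. Estimate their coefficients from $N=j^2(dT+1)^j$ Gaussian samples. Since $\E[|Z|^2\mathrm{He}_\iota(Z)^2]=dT+2|\iota|$, where $|\iota|$ is the degree, each coefficient has mean squared error at most $C(dT+2j)/N$. The resulting estimate $\hat G$ of $G$ has expected squared $L^2$ error at most $CT/j$. Construct $\hat G'$ in the same way.

Take $j=\lceil C/\varepsilon^2\rceil$. With probability at least $2/3$, the two $L^2$ errors sum to at most $\varepsilon\sqrt T/3$. In that event,
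\[
|\mathsf v(\hat G,\hat G')-V|\le\tfrac23\varepsilon\sqrt{TV}+\tfrac19\varepsilon^2T\le\varepsilon(T+V).
\]
The number of queries is $2T(N+1)$.
\end{proof}

\section{Auxiliary results}

\subsection{Transport and log-concavity}

\begin{lemma}\label{lem:aux}
The following statements hold.
\begin{itemize}
\item[(1)] \cite{BL} If $U(x)-a|x|^2/2$ is convex for some $a>0$, the same is true for the potential of every coordinate marginal of $e^{-U}$.
\item[(2)] \cite{Caf,CP} If $e^{-U_1},e^{-U_2}$ are probability densities on $\R^n$ with finite second moments, $\nabla^2U_1\le bI$, and $\nabla^2U_2\ge aI$ with $a>0$, then the Brenier map from the first to the second is $\sqrt{b/a}$-Lipschitz.
\item[(3)] \cite{CSS} If $\varphi$ is continuous and supermodular with at most quadratic growth, and $Z,Z'$ both have law $\gamma$, then $\E\varphi(Z,Z')\le\E\varphi(Z,Z)$.
\item[(4)] \cite{BoL} The empirical measure of $B\ge3$ independent draws from $\gamma$ satisfies $\E W_2^2(\hat\gamma_B,\gamma)\le C\ln\ln B/B$.
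\item[(5)] \cite[Section 6]{GL} For each $j\ge1$, there is a partition of $\R$ into $j$ intervals of positive length such that the expected conditional variance of $Z\sim\gamma$ given its interval is at most $Cj^{-2}$.
\end{itemize}
The constants in (4) and (5) are absolute.
\end{lemma}

\subsection{Computational complexity}

\begin{lemma}\label{lem:cs}
The following statements hold.
\begin{itemize}
\item[(1)] \cite{Feige} There is $\varepsilon_1\in(0,1)$ with the following property. For 3-CNF formulas in which each variable occurs in five clauses, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\varepsilon_1$ of the clauses.
\item[(2)] \cite{Shamir,GS} Consider Boolean circuits whose ordered inputs are either independent fair bits or decisions that may depend on earlier inputs. It is PSPACE-hard to distinguish a maximal acceptance probability of at least $2/3$ from one of at most $1/3$.
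\end{itemize}
\end{lemma}

\end{document}
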